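\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}[theorem]{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cop}{C_{\mathrm{op}}}
\newcommand{\fn}[1]{\left\|#1\right\|_{\bar F}}
\newcommand{\on}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\title{Certifying quantum Ising Hamiltonians with an echo of random length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e proved that $\widetilde O(1/\eps)$ evolution time suffices to decide whether a $2$-local Hamiltonian is $\eps$-close to or $12\eps$-far from a known one in normalized Frobenius norm. We give a short and self-contained proof of this theorem.

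\textbf{A simpler proof.} The algorithm repeats one experiment, an echo of random length, and counts how often it fails. The square root of the failure probability is subadditive in the length, so if an error is visible at one length, then it is visible at a random length. This observation replaces both the iteration over scales of the original proof and the analysis of eigenvalue gaps in later ones.

\textbf{A stronger statement.} The same proof works for every constant locality, keeps the ratio $12$, and gives $O(1/\eps)$ evolution time with a time resolution independent of $\eps$.
\end{abstract}

\section{Introduction}

Hamiltonian certification asks whether the Hamiltonian $H$ of a device is close to a specification $H_0$, given only the ability to let the device evolve. If inverse and controlled evolutions are available, total evolution time $O(1/\eps)$ is enough for precision $\eps$ \cite{GJW}. With forward evolution alone, general Hamiltonians require time $\Omega(1/\eps^2)$ \cite{ELZ,ACC}. Bluhm, Caro, Escudero Guti\'errez, Oufkir and Rouz\'e \cite{BCE25} showed that forward evolution for time $\widetilde O(1/\eps)$ does suffice for Ising Hamiltonians, by which they mean $2$-local ones.

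In this work, we give an elementary proof of that result, \cite[Theorem 10]{BCE25}, including all of its resource bounds. The separate results of \cite{BCE25} on Gibbs states are not considered here.

\subsection{Results and Technical Overview}

All Hamiltonians are traceless and act on $n$ qubits. We write $\Delta H=H-H_0$, and we measure distances in the normalized Frobenius norm $\fn{A}=\sqrt{\Tr[A^\dagger A]/2^n}$. Theorem~\ref{thm:main} gives the formal version of the following statement.

\begin{result}\label{res:main}
Let $k$ be a constant, and let $H$ and $H_0$ be $k$-local Hamiltonians of operator norm at most $1$, where $H_0$ is known. One can distinguish $\fn{\Delta H}\le\eps$ from $\fn{\Delta H}\ge12\eps$, with high probability, using $O(1/\eps)$ queries to $e^{-isH}$ at a single time $s=\Theta(1)$ and no ancilla qubits.
\end{result}

The resulting $O(1/\eps)$ total evolution time is optimal already for one qubit (see, e.g., \cite{KL}).

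\subsubsection{Earlier proofs}

The proof in \cite{BCE25} bounds all moments of $\Delta H$ by the quantum Bonami Lemma \cite{Bon,MO} in order to sum the Taylor series of $\Tr[e^{-it\Delta H}]$. This needs $k\le2$ and only covers $\fn{\Delta H}\le15\eps$, so the resulting test is iterated over logarithmically many scales.

Lee and Shin \cite{LS} obtained $O(1/\eps)$ time for intolerant certification and every constant $k$. The two papers were then subsumed by \cite{BCE26}, which contains the simplest earlier proof that we know of. It expresses $|\Tr[e^{-it\Delta H}]|^2$ through differences of eigenvalues, uses the Bonami Lemma and the Paley--Zygmund inequality to show that many differences are large, and deduces that many times $t$ are good. It then runs an estimation procedure at each of several random times. Both \cite{BCE25} and \cite{BCE26} also import a Trotterization theorem \cite{CST} and an ancilla-free estimator of Pauli coefficients \cite{ADE}. More recently, Shin and Tong \cite{ShT} reached nearly constant time resolution through eigenphase perturbation theory, phase estimation and extrapolation. The ratios between the far and close thresholds stated in \cite{BCE26} and \cite{ShT} are $8\cdot3^k$ and $12^k$, that is, $72$ and $144$ in the Ising case.

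We take two ideas from \cite{LS,BCE26}: the evolution time should be random, and the fourth moment is the only higher moment needed. Our argument has no eigenvalue gaps, no anticoncentration step and no inner estimation loop, and it never needs to simulate $e^{-it\Delta H}$ in operator norm. We prove the fourth-moment bound directly, by two applications of Cauchy--Schwarz.

\subsubsection{Certification via an echo}

Let $W=e^{isH_0}e^{-isH}$ for a small constant $s$. Our experiment is a Loschmidt echo \cite{Per}: prepare a random product state, apply $W^m$, and check whether the state has come back. Let $D(W^m)^2$ be the probability that it has not, and put $x=ms\fn{\Delta H}$. A first-order expansion shows that
\begin{equation*}
D(W^m)\le x\quad\text{always},\qquad\qquad D(W^m)\ge\tfrac23x\quad\text{if $x$ is below a small constant}.
\end{equation*}
The first bound settles the close case. In the far case, the second bound provides a length $m_0=O(1/\eps)$ at which the echo fails with constant probability. The difficulty is that $m_0$ depends on the unknown $\fn{\Delta H}$, and that the expansion gives no lower bound for much longer echoes. However, $W^{m_0}=W^{m+m_0}(W^m)^\dagger$, and so a triangle inequality gives
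\begin{equation}\label{eq:key}
D(W^{m_0})\le D(W^{m+m_0})+D(W^m)\qquad\text{for every }m.
\end{equation}
Thus, one of the lengths $m$ and $m+m_0$ is always within a constant factor of being as good as $m_0$. We can therefore pick the length at random, without ever finding $m_0$. This is the self-correction trick familiar from linearity testing \cite{BLR}, and its use here is the main new step.

\subsection{Discussion and Outlook}

Locality enters the proof only through the inequality $\fn{(\Delta H)^2}\le8^k\fn{\Delta H}^2$, and only to exhibit one good length. The argument leaves two questions unanswered.
\begin{enumerate}
\item What is the optimal dependence of the evolution time on $k$? Remark~\ref{rem:constant} gives $O(3^k/\eps)$.
\item Is there a similarly short treatment of arbitrary thresholds $\eps_1<\eps_2$ with the optimal dependence on $\eps_2-\eps_1$? The question of this dependence was raised in \cite{LS}.
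\end{enumerate}

\section{Preliminaries}

We write $I$ for the identity on any number of qubits. The support of a Pauli string $P\in\{I,X,Y,Z\}^{\otimes n}$ is the set of its non-identity positions, and $|P|$ is the size of the support. We write $PQ\propto R$ if $PQ$ equals $R$ up to a phase; in that case any two of the three strings determine the third. Every $n$-qubit matrix has a Pauli expansion $A=\sum_Pa_PP$, and $\fn A^2=\sum_P|a_P|^2$ by Parseval's identity. We have $\fn A\le\on A$ and $\fn{BAC}\le\on B\fn A\on C$. By telescoping, $\fn{U^m-V^m}\le m\fn{U-V}$ for unitaries $U$ and $V$.

We use the Chernoff bounds in the following form. Let $F$ be a sum of independent $\{0,1\}$-valued random variables, and let $\gamma\in(0,1)$. If $\E F\le\mu$, then $\Pr[F\ge(1+\gamma)\mu]\le e^{-\gamma^2\mu/3}$. If $\E F\ge\mu$, then $\Pr[F\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}$.

\subsection{Hamiltonians and access via time evolution}

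A Hamiltonian is a self-adjoint matrix, which we take to be traceless. It is $k$-local if its Pauli expansion involves only strings with $|P|\le k$.

The access model is that of \cite{BCE25}. An \emph{experiment} prepares a state, alternates \emph{queries} $e^{-itH}$, $t>0$, with unitaries that do not depend on $H$, and ends with a measurement. The \emph{total evolution time} is the sum of all query times, and the \emph{time resolution} is their minimum. An experiment has \emph{state-preparation and measurement (SPAM) error} $\xi$ if the noise after the preparation and the noise before the measurement have total size $\xi$ in diamond norm. Such noise changes the probability of an outcome by at most $\xi$.

\subsection{The return test}

Let $\ket\psi$ be a product of $n$ independent qubit states, each uniform among the six eigenstates of $X$, $Y$ and $Z$, and let $\Pi_\psi=I-\ket\psi\bra\psi$. The \emph{return test} for a unitary $U$ prepares $\ket\psi$, applies $U$, and measures each qubit in the basis in which it was prepared. It \emph{fails} if some qubit has flipped. The failure probability is $D(U)^2$, where for any matrix $A$ we define
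\begin{equation*}
D(A)=\left(\E_\psi\big\|\Pi_\psi A\ket\psi\big\|^2\right)^{1/2}.
\end{equation*}
By Minkowski's inequality, $D$ is a seminorm. The next lemma records two standard facts: the second-moment computation behind classical shadows \cite{HKP}, and a form of the triangle inequality for the trace distance.

\begin{lemma}\label{lem:D}
For every matrix $A=\sum_Pa_PP$ and all unitaries $U,V$,
\begin{equation*}
D(A)^2=\sum_P\big(1-3^{-|P|}\big)|a_P|^2\qquad\text{and}\qquad D(UV)\le D(U)+D(V).
\end{equation*}
In particular, $D(A^\dagger)=D(A-I)=D(A)\le\fn A$, and $D(A)\ge\sqrt{2/3}\,\fn A$ if $A$ is traceless.
\end{lemma}

\begin{proof}
The Bloch vector of each qubit is uniform in $\{\pm e_1,\pm e_2,\pm e_3\}$. By independence, $\E[\bra\psi P\ket\psi\bra\psi Q\ket\psi]$ is $3^{-|P|}$ if $P=Q$ and $0$ otherwise. Hence $\E|\bra\psi A\ket\psi|^2=\sum_P3^{-|P|}|a_P|^2$, and the case $Q=I$ gives $\E\bra\psi A^\dagger A\ket\psi=\fn A^2$. Subtracting the first from the second gives $D(A)^2$.

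For the inequality, write $V\ket\psi=\alpha\ket\psi+\Pi_\psi V\ket\psi$ with $|\alpha|\le1$. Applying the contraction $\Pi_\psi U$ gives $\|\Pi_\psi UV\ket\psi\|\le\|\Pi_\psi U\ket\psi\|+\|\Pi_\psi V\ket\psi\|$, and Minkowski's inequality finishes the proof.
\end{proof}

\subsection{A fourth-moment bound}

The following is the fourth-moment case of the quantum Bonami Lemma \cite{MO}, with a worse constant. We prove it by counting, in the spirit of the classical combinatorial approach to even moments \cite{Bon}.

\begin{lemma}\label{lem:fourth}
Every $k$-local Hamiltonian $A$ satisfies $\fn{A^2}\le8^k\fn A^2$.
\end{lemma}

\begin{proof}
Write $A=\sum_Pa_PP$ and $A^2=\sum_Rb_RR$. Say that $S\preceq P$ if $S$ arises from $P$ by replacing some tensor factors with $I$, and let $w_S=(\sum_{P\succeq S}a_P^2)^{1/2}$. Then $\sum_Sw_S^2=\sum_P2^{|P|}a_P^2\le2^k\fn A^2$.

We have $|b_R|\le\sum_{PQ\propto R}|a_P||a_Q|$, which vanishes unless $|R|\le2k$. Fix such an $R$, and group the pairs $(P,Q)$ in this sum by their restrictions $S\preceq P$ and $T\preceq Q$ to the support of $R$. Since $ST\propto R$, the string $S$ determines $T$, so there are at most $4^{|R|}\le16^k$ groups. Since $P$ and $Q$ determine each other, the group $(S,T)$ contributes at most $w_Sw_T$ by Cauchy--Schwarz. Applying Cauchy--Schwarz again, now across the groups, we get
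\begin{equation*}
\fn{A^2}^2=\sum_R|b_R|^2\le16^k\sum_R\sum_{ST\propto R}w_S^2w_T^2=16^k\Big(\sum_Sw_S^2\Big)^2\le64^k\fn A^4.\qedhere
\end{equation*}
\end{proof}

\section{Hamiltonian certification via an echo of random length}

We first analyze an echo of fixed length by expanding it to first order. The errors in this expansion shrink with $\Delta H$, which is why the step $s$ need not shrink with $\eps$. Bakshi, Liu, Moitra and Tang exploited the same effect for the evolution of local observables \cite[Lemma 3.1]{BLMT}.

\begin{lemma}\label{lem:echo}
Let $H$ and $H_0$ be $k$-local Hamiltonians with $\on H,\on{H_0}\le\Cop$. Let $s>0$, let $m\ge1$ be an integer, and put $W=e^{isH_0}e^{-isH}$ and $x=ms\fn{\Delta H}$. Then
\begin{equation*}
\big(\sqrt{2/3}-s\Cop-8^kx\big)\,x\;\le\;D(W^m)\;\le\;x.
\end{equation*}
\end{lemma}

\begin{proof}
Let $d=\fn{\Delta H}$. Differentiating $e^{irH_0}e^{-irH}$ in $r$ gives
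\begin{equation*}
W-I=-i\int_0^se^{irH_0}\,\Delta H\,e^{-irH}\,\mathrm dr.
\end{equation*}
Hence $\fn{W-I}\le sd$, and the upper bound follows from $D(W^m)\le\fn{W^m-I}\le msd$.

For the lower bound, both exponentials in the integrand are within $r\Cop$ of $I$ in operator norm. The integrand is therefore within $2r\Cop d$ of $\Delta H$ in normalized Frobenius norm, so
\begin{equation}\label{eq:step}
\fn{W-(I-is\Delta H)}\le s^2\Cop d.
\end{equation}
The scalar bound $|e^{-iy}-1+iy|\le y^2/2$ and Lemma~\ref{lem:fourth} give, for every $t>0$,
\begin{equation}\label{eq:taylor}
\fn{e^{-it\Delta H}-(I-it\Delta H)}\le\tfrac12t^2\fn{(\Delta H)^2}\le\tfrac128^k(td)^2.
\end{equation}
Telescoping, and then using \eqref{eq:step} together with \eqref{eq:taylor} at $t=s$ and $t=ms$, we obtain
\begin{align*}
\fn{W^m-(I-ims\Delta H)}&\le m\fn{W-e^{-is\Delta H}}+\fn{e^{-ims\Delta H}-(I-ims\Delta H)}\\
&\le s\Cop x+\frac{8^kx^2}{2m}+\frac{8^kx^2}{2}\le\big(s\Cop+8^kx\big)x.
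\end{align*}
As $\Delta H$ is traceless, Lemma~\ref{lem:D} gives $D(I-ims\Delta H)\ge\sqrt{2/3}\,x$. The lower bound follows because $D$ is a seminorm bounded by $\fn{\cdot}$.
\end{proof}

The algorithm now only has to draw the length at random and count failures.

\begin{algorithm}[H]
\caption{Certification by echoes of random length}\label{alg:main}
\begin{algorithmic}[1]
\Require Parameters $k,\Cop,\eps,\delta$, the Hamiltonian $H_0$, and time evolution access to $H$
\State If $\eps>\Cop$, \Return ``CLOSE''.
\State Set $\eta=8^{-k}/100$, \ $M=\lceil2\Cop/\eps\rceil$, \ $s=\eta/(M\eps)$, \ $N=\lceil15\ln(1/\delta)/\eta^2\rceil$.
\For{$j=1,\dots,N$}
\State Draw $m\in\{1,\dots,2M\}$ uniformly and run the return test once on $(e^{isH_0}e^{-isH})^m$.
\EndFor
\State \Return ``FAR'' if at least $6\eta^2N$ tests failed, and ``CLOSE'' otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
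Let $H$ and $H_0$ be $k$-local Hamiltonians on $n$ qubits with $\on H,\on{H_0}\le\Cop$, and let $\eps>0$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs ``CLOSE'' if $\fn{\Delta H}\le\eps$ and ``FAR'' if $\fn{\Delta H}\ge12\eps$. Its total evolution time is $O(8^k\log(1/\delta)/\eps)$.

For constant $k$, it performs $O(\log(1/\delta))$ experiments and $O((\Cop/\eps)\log(1/\delta))$ queries, with time resolution $\Omega(1/\Cop)$ and $O(\log(1/\delta))$ classical post-processing time. It needs no ancilla qubits and tolerates a constant amount of SPAM error in each experiment.
\end{theorem}

\begin{proof}
Let $d=\fn{\Delta H}\le2\Cop$. If $\eps>\Cop$, the far case cannot occur and the first line is correct. Otherwise $2\Cop/\eps\le M\le3\Cop/\eps$, so $\eta/3\le s\Cop\le\eta/2$.

\textbf{Correctness analysis.} Let $W=e^{isH_0}e^{-isH}$. In the absence of noise, the tests fail independently, each with probability
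\begin{equation*}
p=\frac1{2M}\sum_{m=1}^{2M}D(W^m)^2.
\end{equation*}

If $d\le\eps$, then Lemma~\ref{lem:echo} gives $D(W^m)\le2Ms\eps=2\eta$ for every $m\le2M$. Thus $p\le4\eta^2$.

If $d\ge12\eps$, then $Msd\ge12\eta$, while $sd\le2s\Cop\le\eta$. Hence some $m_0\in\{1,\dots,M\}$ satisfies $12\eta\le m_0sd\le13\eta$. As $s\Cop\le0.01$ and $8^k\cdot13\eta=0.13$, Lemma~\ref{lem:echo} gives
\begin{equation*}
D(W^{m_0})\ge\big(\sqrt{2/3}-0.14\big)\cdot12\eta\ge8\eta.
\end{equation*}
Lemma~\ref{lem:D}, applied to $W^{m_0}=W^{m+m_0}(W^m)^\dagger$, yields \eqref{eq:key}. We square \eqref{eq:key} and sum over $m=1,\dots,M$. Since $m$ and $m+m_0$ both stay in $\{1,\dots,2M\}$,
\begin{equation*}
64\eta^2M\le2\sum_{m=1}^MD(W^{m+m_0})^2+2\sum_{m=1}^MD(W^m)^2\le4\sum_{m=1}^{2M}D(W^m)^2=8Mp.
\end{equation*}
Thus $p\ge8\eta^2$.

Now allow SPAM error $\eta^2$ in each experiment. The expected number of failures is then at most $5\eta^2N$ in the close case and at least $7\eta^2N$ in the far case. By the Chernoff bounds with $\gamma=1/5$ and $\gamma=1/7$, respectively, the output is wrong with probability at most $e^{-\eta^2N/15}\le\delta$.

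\textbf{Complexity analysis.} There are $N$ experiments, all on the $n$ system qubits. Each makes at most $2M\le6\Cop/\eps$ queries, all at time $s\ge\eta/(3\Cop)$. The total evolution time is therefore at most $2MsN=2\eta N/\eps=O(8^k\log(1/\delta)/\eps)$. The post-processing consists of adding up $N$ bits.\footnote{As in the $n$-independent bound of \cite{BCE25}, the preparation and readout of the $n$ qubits are not counted as post-processing. Here each experiment ends with the two-outcome measurement $\{\ket\psi\bra\psi,\Pi_\psi\}$.}
\end{proof}

\begin{remark}
The case $k=2$ contains \cite[Theorem 10]{BCE25}. That theorem allows $\widetilde O((\Cop/\eps)^{3/2})$ queries and time resolution $\widetilde\Omega(\eps^{1/2}/\Cop^{3/2})$. Algorithm~\ref{alg:main} makes queries only when $\eps\le\Cop$, and then $\Cop/\eps\le(\Cop/\eps)^{3/2}$ and $1/\Cop\ge\eps^{1/2}/\Cop^{3/2}$. The remaining bounds are those of \cite{BCE25} with all logarithmic factors other than $\log(1/\delta)$ removed.
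\end{remark}

\begin{remark}\label{rem:constant}
The hypercontractive inequality of \cite[Corollary 8.9]{MO} gives $\fn{A^2}\le3^k\fn A^2$ for every $k$-local Hamiltonian $A$. If one quotes it in place of Lemma~\ref{lem:fourth}, then $8^k$ becomes $3^k$ throughout this section, and the total evolution time is $O(3^k\log(1/\delta)/\eps)$.
\end{remark}

\newcommand{\etalchar}[1]{$^{#1}$}
\end{document}
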